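\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Interference Channels without Feedback Whose Near-Optimal Codes Have Finite Effective Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Earlier work found codes of finite effective length to be necessary when encoders must preserve a correlation supplied by sources or by feedback. We show that, with effective length measured on the codebook, the necessity also arises in memoryless interference channels with independent messages and no feedback. Our first example is a class of channels in which each output depends on the intended input and on a common interference symbol, a sum of products of the inputs over an odd prime field. We determine the sum capacity per user for the whole class in a many-user limit, where the number of factors is large and the number of summands is much larger. It is the maximum over $L$ of an explicit rate for codes that repeat each symbol $L$ times, and the sum rate of every code is bounded in terms of the repetition lengths it uses. Every $L\ge2$ is the unique optimal length for some member of the class. For one member with binary inputs the limit is $1/4$ bit per user, while it is zero for codes with asymptotically pairwise independent symbols, which include the usual random and coset ensembles. The converse rests on a sum-product theorem for arbitrary codes. Our second example is a deterministic two-user channel on which both users reach their single-user capacities at once, but only by repeating part of almost every input symbol.
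\end{abstract}

\section{Introduction}
The standard way to prove that a rate is achievable is to draw a long codebook at random. The redundancy of such a code can only be seen by looking at many symbols together, and any two symbols of the transmitted word are nearly independent. This is true of the superposition codes of Han and Kobayashi \cite{HK}, and also of random coset codes. On point-to-point and multiple access channels with independent messages, it costs nothing.

The situation changes when separate encoders observe correlated sequences. By the results of G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{Wit}, processing long blocks does not help them agree. Dueck \cite{Dueck} and Wagner, Kelly and Altu\u{g} \cite{WKA} used nearly identical observations to show that standard single-letter schemes are suboptimal. Shirani and Pradhan \cite{SP} explained the effect through the \emph{effective length} of an encoder: to retain correlation, its output symbols must have a substantial component that depends on few input symbols.

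Heidari, Shirani and Pradhan \cite{HSP} asked whether finite effective length is also necessary in channel coding, where the messages are independent. They gave two three-user interference channels in which feedback provides the encoders with correlated observations, and argued that it is necessary there. This leaves open the classical interference channel, where the encoders observe only their own messages and have no correlation to preserve. It also leaves open how much a long code can lose, and which finite length is best.

We address these questions with two examples, neither of which has feedback.
\begin{itemize}
\item The first is a class of channels with $J$ groups of $m$ users. The common interference is the sum over the groups of the product of their inputs in an odd prime field. When $m$ is large and $J$ is large in terms of $m$, the sum capacity per user is arbitrarily close to $\max_L C_L$, where $C_L$ is an explicit rate for an inner repetition code of length $L$. In the same regime, a code that places a fraction $\pi_L$ of its symbols in repetition blocks of length $L$ has average rate essentially at most $\sum_L\pi_LC_L$ (Theorem~\ref{thm:main}). It follows that the factor lost by long codes is unbounded as the number of users grows, even with binary inputs, and that every $L\geq2$ occurs as the unique optimal length.
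\item The second is a deterministic channel with two users whose capacity region is a square. Every code that approaches the corner of the square must pair up almost all of its time slots and repeat a ternary symbol within each pair (Theorem~\ref{thm:two}).
\end{itemize}
In both examples the interference depends nonlinearly on the inputs. A receiver can cancel it if it recurs, and the main work is to show that the encoders have essentially no other way to make it predictable. Our proof of the first result needs a very large number of users, and we do not evaluate the rate loss in the second.

Repetition is a familiar way to align interference \cite{CJ,NGJV,Jafar,NA}, and our achievability schemes use this idea. Bennatan, Shamai and Calderbank \cite{BSC} studied the benefits in networks of codes that are bad for a single link. Nair, Xia and Yazdanpanah \cite{NXY} showed that a two-letter scheme, in which one user repeats, can beat the Han--Kobayashi region. These works show that short structure is useful. Our contribution is the converse, which covers all codes, including algebraic and multi-letter ones. Recent results show that interference channels can have noncomputable sum capacity (see \cite{Wyd} and the references there). They rule out a general computable formula, whereas we find the formula and the form of the near-optimal codes for a particular class.

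Section II gives the definitions and Section III collects known tools. The results are stated in Section IV, and Section V concludes. The theorems are proved in the appendices.

\section{Definitions and Model}
\subsection{Notations}
Logarithms are to base two, and $h$ is the binary entropy function. The function $\omega_q(x)=h(x)+x\log q$ is concave on $[0,1]$ and increasing on $[0,1/2]$. Elements of $[n]=\{1,\dots,n\}$ are called slots. A vector $X$ has letters $X(t)$, its restriction to $T\subseteq[n]$ is $X(T)$, and $d_H$ is Hamming distance.

Throughout, $p$ is an odd prime, $\F=\F_p$ and $\F^*=\F\setminus\{0\}$. Vectors are multiplied coordinatewise. For a subspace $\Lambda\subseteq\F^n$, we write $X\bmod\Lambda$ for the coset of $X$, and $U_\Lambda$ for a uniform element of $\Lambda$ that is independent of everything else.

\subsection{Model}
A $K$-user interference channel is a memoryless channel with $K$ inputs and $K$ outputs on finite alphabets. In a code of length $n$, transmitter $k$ maps a uniform message with $2^{nR_k}$ values to a word $X_k$, and receiver $k$ estimates that message from its output word $Y_k$. The messages are independent and there is no feedback. The capacity region is the closure of the set of rate tuples achievable with vanishing average error probability $P_e$. The largest sum rate in it is $C_{\rm sum}$.

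Fano's inequality gives $(1-P_e)nR_k\le I(X_k;Y_k)+1$. We therefore state our converses for the mutual informations, and prove them for every $n$ and all independent input words.

The effective length of \cite{SP,HSP} is a property of an encoding function. Without feedback the only argument of that function is the message, and relabeling the messages changes the function without changing the performance. We must instead measure how the symbols of a codeword depend on one another.

\begin{definition}
The \emph{pair information} of a random word $X$ of length $n$ is
\[
\iota(X)=\frac1n\sum_{t=1}^n\max_{u\ne t}I\big(X(t);X(u)\big),
\]
with $\iota(X)=0$ if $n=1$. A sequence of codes is \emph{long} if $\iota(X_k)\to0$ for every user $k$. It has \emph{finite effective length} if $\max_k\iota(X_k)$ is bounded away from zero.
\end{definition}

This is a strong sense of finite effective length: a positive fraction of the symbols depend appreciably on a \emph{single} other symbol.

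\begin{remark}\label{rem:long}
Consider a random codebook whose codewords all have the same product distribution. Suppose that the codewords of all but an exponentially small fraction of the message pairs are independent. For any two slots, the empirical joint distribution over the codebook then has exponentially small variance. By Chebyshev's inequality and a union bound, $\iota\to0$ in probability. For any fixed time-sharing sequence and positive rates in all layers, this covers IID codes, superposition codes, and random coset codes over finite fields followed by letterwise maps.
\end{remark}

\begin{definition}
Let $X$ be a random word in $(\F^*)^n$. For $B\subseteq[n]$ put
\[
\nu(X,B)=\min_{\alpha\in(\F^*)^B}\PP\big(X(B)\text{ is not a scalar multiple of }\alpha\big).
\]
For a partition $\cP$ of $[n]$, the \emph{defect} of $X$ is $\operatorname{def}(X,\cP)=\frac1n\sum_{B\in\cP}|B|\,\nu(X,B)$. We write $\pi_L(\cP)$ for the fraction of slots that lie in blocks of size $L$.
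\end{definition}

Zero defect means that $X$ is obtained from an outer code by repeating each outer symbol over one block, with fixed multipliers. Blocks of size one impose no constraint.

\section{Background and Prior Results}
The first lemma lets us change a small fraction of the symbols of a word. Part (a) is Fano's inequality. Part (b) is Marton's transportation inequality \cite{Marton}, applied for each value of $T$.

\begin{lem}\label{lem:ham}
Let $U$ be a random word of length $n'\le n$ over $q$ letters.

(a) If $U'$ is another such word and $\EE\,d_H(U,U')=\epsilon n$, then $H(U|U')\le n\,\omega_q(\epsilon)$. Hence replacing $U$ by $U'$ in one argument of an entropy or mutual information changes it by at most $n\,\omega_q(\epsilon)$.

(b) If $H(U|T)\ge n'\log q-\epsilon n$, then $(U,T)$ can be coupled with a uniform word $U'$, independent of $T$, so that $\EE\,d_H(U,U')\le n\sqrt\epsilon$.
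\end{lem}

In the next lemma, part (a) is due to Kaimanovich and Vershik \cite{KV}. Part (b) is the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite[Theorem 1.3]{GGMT}.

\begin{lem}\label{lem:pfr}
(a) For independent $Z_1,Z_2,Z_3$ in $\F^n$,
\[
H(Z_1+Z_2+Z_3)-H(Z_1+Z_2)\le H(Z_2+Z_3)-H(Z_2).
\]
(b) There is a constant $c_p$, depending only on $p$, such that for IID $D,D'$ in $\F^n$ some subspace $\Lambda$ satisfies
\[
2H(D+U_\Lambda)-H(D)-H(U_\Lambda)\le c_p\big(H(D+D')-H(D)\big).
\]
\end{lem}

Let $Q_\rho$ be a random subset of a finite set that contains each element independently with probability $\rho$. The following is a standard consequence of Friedgut's junta theorem \cite{Fri}, \cite[Section 10.3]{OD}.

\begin{lem}\label{lem:junta}
Let $0<\rho_0<\rho_1<1$ and $0<\mu,\epsilon<1$. There is an integer $M$, depending only on these four numbers, with the following property. For every increasing family $\mathcal F$ with $\PP(Q_{\rho_0}\in\mathcal F)\ge\mu$, some set $\cT$ with $|\cT|\le M$ satisfies $\PP(Q_{\rho_1}\cup\cT\in\mathcal F)\ge1-\epsilon$.
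\end{lem}
\begin{proof}
By the Margulis--Russo formula, the total influence of $\mathcal F$ is at most $1/(\rho_1-\rho_0)$ at some $\rho\in[\rho_0,\rho_1]$. By Friedgut's theorem there is a family $\mathcal G$, depending on a set $\cT$ of boundedly many elements, that differs from $\mathcal F$ with probability at most $\epsilon\mu/2$ under $Q_\rho$. Then $\PP(\mathcal G)\ge\mu/2$ and $\PP(\mathcal F|\mathcal G)\ge1-\epsilon$. So some value of $Q_\rho\cap\cT$ gives $\mathcal F$ conditional probability at least $1-\epsilon$. Enlarge this value to $\cT$, and $\rho$ to $\rho_1$.
\end{proof}

Finally, let $x$ be uniform on $\Z_3^A$ for a finite set $A$. A real function of $x$ has an orthogonal decomposition $f=\sum_if^{=i}$, where $f^{=i}$ is the sum of its $i$-letter components in the sense of \cite{SP}. If $x'$ is obtained from $x$ by redrawing each letter independently with probability $1/2$, then
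\begin{equation}\label{eq:spectrum}
\EE f(x)f(x')=\sum_{i\ge0}2^{-i}\|f^{=i}\|_2^2 .
\end{equation}
We also use a form of the theorem of Friedgut, Kalai and Naor \cite{FKN}.

\begin{lem}\label{lem:fkn}
Let $E$ be an event, not necessarily determined by $x$. Suppose that $|\PP(E)-1/3|\le\epsilon$ and $\|\one_E-f(x)\|_2\le\epsilon$ for some $f=f^{=0}+f^{=1}$. Then $E$ differs from some event $\{x(u)=y\}$ with probability $o(1)$ as $\epsilon\to0$, uniformly in $A$.
\end{lem}
\begin{proof}
Write $f^{=1}=\sum_uf_u(x(u))$ with centered $f_u$, and put $v_u=\|f_u\|_2^2$. Then $\sum_uv_u=2/9+o(1)$. The function $f^2-f=(f-\one_E)(f+\one_E-1)$ has $L^1$ norm $O(\epsilon)$. It has degree at most two, so by hypercontractivity \cite[Section 10.3]{OD} its $L^2$ norm is also $O(\epsilon)$. Its part of degree two gives $\sum_{u\ne u'}v_uv_{u'}=O(\epsilon^2)$. Hence one $v_u$ is $2/9+o(1)$, and $\one_E$ is $o(1)$-close in $L^2$ to a function of $x(u)$. Rounding that function to $\{0,1\}$ gives an event whose probability must be $1/3$.
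\end{proof}

\section{Main Results}
\begin{example}\label{ex:main}
Fix an odd prime $p$ and any channel $W(y|x,v)$ from $\F^*\times\F$ to a finite alphabet $\cY$. There are $K=Jm$ users, indexed by $(j,k)\in[J]\times[m]$. User $(j,k)$ belongs to group $j$ and has input $x_{jk}\in\F^*$. The interference is
\[
v=\sum_{j=1}^J\prod_{k=1}^mx_{jk}\in\F,
\]
and the output of receiver $(j,k)$ has distribution $W(\cdot|x_{jk},v)$.
\end{example}

If all users repeat a symbol over the same $L$ slots, the interference is repeated too. This suggests the rate
\begin{equation}\label{eq:CL}
C_L=\frac1L\max I\big(X;Y(1),\dots,Y(L)\big),\qquad Y(l)\sim W(\cdot\,|\,\alpha_lX,\ \beta_lU+\kappa_l).
\end{equation}
Here $X\in\F^*$ is a single symbol, $U$ is uniform on $\F$ and independent of $X$, and the outputs are independent given $(X,U)$. The maximum is over the distribution of $X$ and the constants $\alpha_l,\beta_l\in\F^*$ and $\kappa_l\in\F$. Thus $C_1$ is the rate obtained by treating the interference as uniform noise. Since $C_L\le(\log p)/L$, the maximum $C^*=\max_LC_L$ is attained.

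\begin{theorem}\label{thm:main}
Fix $p$, $W$ and $\eta>0$. There is an $m_0$, and for each $m\ge m_0$ a $J_0$, such that the following hold in Example~\ref{ex:main} whenever $J\ge J_0$.

(a) $|C_{\rm sum}/K-C^*|\le\eta$.

(b) Let $X_{jk}$ be any independent input words of any length $n$, and put $\bar I=\frac1{nK}\sum_{j,k}I(X_{jk};Y_{jk})$. There are partitions $\cP_1,\dots,\cP_J$ of $[n]$ such that
\[
\frac1K\sum_{j,k}\operatorname{def}(X_{jk},\cP_j)\le\eta
\qquad\text{and}\qquad
\bar I\le\sum_{L\ge1}\pi_LC_L+\eta,
\]
where $\pi_L=\frac1J\sum_j\pi_L(\cP_j)$.

(c) For the same inputs, $\bar I\le C_1+\frac1K\sum_{j,k}\iota(X_{jk})+\eta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By (c), long codes achieve at most $C_1$ per user in the limit. This can be zero when the capacity per user is positive.

\begin{corollary}\label{cor:binary}
For every $\eta>0$ there are a $K$ and a $K$-user interference channel with binary inputs whose sum capacity is at least $(1/4-\eta)K$, and on which long codes achieve a sum rate of at most $\eta K$.
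\end{corollary}
\begin{proof}
Take $p=3$, so that $\F^*=\{\pm1\}$. Let $W$ output $(S,v+Sx)$, where $S$ is a uniform sign. In \eqref{eq:CL}, the receiver can subtract $\kappa_l$ and divide by $\beta_l$. It then sees $U+S_l'X$, where the $S_l'$ are known IID uniform signs. It learns $X$ if both signs occur, and nothing otherwise. Hence $C_L=(1-2^{1-L})/L$, so $C_1=0$ and $C^*=1/4$.
\end{proof}

The next corollary shows that any repetition length can be forced, and that the inner code can recover almost all of the interference-free rate.

\begin{corollary}\label{cor:length}
For every $L\ge2$ and every sufficiently large integer $q$, there are $p$ and $W$ such that no user can exceed rate $\log q$ even if its receiver knows the interference, and
\[
C_1\le1,\qquad C_L\ge(1-1/L)\log q-1,\qquad \Delta:=C_L-\max_{\ell\ne L}C_\ell>0.
\]
For $\eta,m,J$ as in Theorem~\ref{thm:main}, all inputs with $\bar I\ge C_{\rm sum}/K-\eta$ have $\pi_L\ge1-3\eta/\Delta$ in part (b).
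\end{corollary}
\begin{proof}
Choose a prime $p$ with $q^{L-1}<p<2q^{L-1}$. Let $\psi(v)$ be the residue modulo $q$ of $v\in\{0,\dots,p-1\}$. Let $W$ output a uniformly random function $f:\F^*\to\Z_q$ together with $f(x)+\psi(v)\in\Z_q$. The bound $\log q$ is clear.

Since $H(\psi(U))\ge\log q-1$, we have $\ell C_\ell\le(\ell-1)\log q+1$. Also $\ell C_\ell\le\log p\le(L-1)\log q+1$. For $\ell=L$, take $\alpha_l=\beta_l=1$, $\kappa_l=0$ and $X$ uniform on $q^{L-1}$ values. The differences of the outputs give a uniformly random hash of $X$ in $\Z_q^{L-1}$. The expected number of inputs consistent with it is less than two, so $LC_L\ge(L-1)\log q-1$. The ratio $(\min\{\ell,L\}-1)/\ell$ has its unique maximum at $\ell=L$, and therefore $\Delta>0$ for large $q$. Finally, Theorem~\ref{thm:main} gives $C_L-2\eta\le\bar I\le C_L-\Delta(1-\pi_L)+\eta$.
\end{proof}

The converse in Theorem~\ref{thm:main} comes from a sum-product theorem. Suppose that a product of many independent words has small entropy modulo a linear code. Then, apart from slots that carry little information, the words repeat on common blocks of bounded size, and the linear code nearly contains a repetition code on those blocks.

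\begin{theorem}\label{thm:sp}
Let $p$ be an odd prime, $0<\gamma\le1/4$, $0<\zeta\le1$ and $N=\lceil2(\log p)/\gamma\rceil$. There is an $m_0$, and for each $m\ge m_0$ a $\delta>0$, such that the following holds for every $n$. Let $X_1,\dots,X_m$ be independent random words in $(\F^*)^n$ with product $P$, and let $\Lambda\subseteq\F^n$ be a subspace with $H(P\bmod\Lambda)\le\delta n$. Then there are a family $\cB$ of disjoint subsets of $[n]$, each of size at most $N$, and vectors $\beta_B\in\F^n$ with support exactly $B$, such that
\begin{enumerate}
\item[(i)] $\frac1m\sum_kH(X_k(\Omega))\le3\gamma n\log p$, where $\Omega$ is the set of slots not covered by $\cB$;
\item[(ii)] $\frac1m\sum_k\sum_{B\in\cB}|B|\,\nu(X_k,B)\le\gamma n$;
\item[(iii)] the images of the $\beta_B$ in $\F^n/\Lambda$ span a space of dimension at most $\zeta n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sp}.
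\end{proof}

\begin{remark}
For linear codes and exact dimensions, the link between small products and direct sums is Kneser's theorem for codes, due to Mirandola and Z\'emor \cite{MZ}. Our proof multiplies words that vanish on different sets, an idea used for the product Singleton bound \cite{Ran}. Other related work concerns approximate rings \cite{KM} and entropic sum-product inequalities \cite{GGK}. The coding problem requires a statement for arbitrary, differently distributed words, with an entropy slack proportional to $n$.
\end{remark}

\subsection{The Second Example}
The necessity of finite effective length does not depend on having many users.

\begin{example}\label{ex:two}
There are two users. In each slot a user chooses a \emph{role}: it sends either a \emph{probe} $a\in\Z_3$ or a \emph{carrier} $(a,z)\in\Z_3^2$. In both cases $a$ is called its \emph{label}. Let $a$ and $b$ be the labels of users 1 and 2. The output of receiver 1 lies in $\Z_3\times\{0,1\}$ and is given by
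\[
\begin{array}{l|cc}
&\text{user 2 sends a probe}&\text{user 2 sends a carrier}\\\hline
\text{user 1 sends the probe }a&(0,\,0)&(a,\ \one[a=b])\\
\text{user 1 sends the carrier }(a,z)&(z+\one[a=b],\ 0)&(0,\ \one[b=0])
\end{array}
\]
The output of receiver 2 is defined by exchanging the users.
\end{example}

\begin{theorem}\label{thm:two}
The capacity region of Example~\ref{ex:two} is $[0,\log3]^2$. For every $\eta>0$ there is a $\delta>0$ with the following property. Suppose that independent input words of any length $n$ satisfy $I(X_i;Y_i)\ge n(\log3-\delta)$ for $i=1,2$. Then the label word $a$ of either user has at least $(1/2-\eta)n$ disjoint pairs of slots $\{t,u\}$ with
\[
I\big(a(t);a(u)\big)\ge\log3-\eta .
\]
In particular, the rate pairs achieved by long codes are bounded away from $(\log3,\log3)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\begin{remark}
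Change each row of the transition matrix by at most $\epsilon\le1/2$ in total variation. By Lemma~\ref{lem:ham}(a), each $I(X_i;Y_i)/n$ changes by at most $\omega_6(\epsilon)$. So long codes are suboptimal on a whole neighborhood of Example~\ref{ex:two}, which contains channels with strictly positive transition probabilities.
\end{remark}

\section{Conclusion}
Finite effective length can be necessary when the encoders share no correlation at all, already for two users. For the sum-of-products channels we found the limiting sum capacity per user, attained by an inner repetition code and a long outer code. Any inner length $L\ge2$ can be the optimal one, and omitting the inner code can cost an unbounded factor. We have not determined how fast this factor can grow with the number of users.

\appendices

\section{Proof of Theorem \ref{thm:sp}}\label{app:sp}
We first build the blocks and check (i) and (ii). If (iii) fails, we construct from copies of $P$ a vector with large entropy modulo $\Lambda$, which contradicts the hypothesis.

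\emph{Constants.} Write $\omega=\omega_p$, and make the following choices in order.
\begin{itemize}
\item Choose $0<\theta\le\gamma$ with $\omega(\theta)\le\gamma^2/2$.
\item Choose an integer $r$ so large that $\tau:=1-(\zeta/8)^{1/r}\le\gamma\zeta/(8N)$. Put $\chi=\gamma/(4\log p)$.
\item Take $M$ from Lemma~\ref{lem:junta} with $\rho_0=1-\zeta/4$, $\rho_1=1-\zeta/8$, $\mu=\zeta/4$ and $\epsilon=\chi^r/2$.
\item Put $\ell=\lceil N/\gamma\rceil$ and $s_i=(4N)^i(M+r+1)$ for $0\le i\le\ell$.
\item Put $m_0=\lceil(2/\gamma)(s_\ell/\theta+r+1)\rceil$, and fix $m\ge m_0$. Then $s_\ell\le\theta m$.
\end{itemize}
The number $\delta$ is chosen in Step 6.

\emph{Step 1: active slots.} For each $k$, choose $A_k\subseteq[n]$ so that its complement minimizes $H(X_k(T))-\gamma|T|$ over $T\subseteq[n]$. Comparing $A_k^c$ with the empty set and with $A_k^c\cup T$ gives
\begin{equation}\label{eq:active}
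H(X_k(A_k^c))\le\gamma n,\qquad H\big(X_k(T)\,|\,X_k(A_k^c)\big)\ge\gamma|T|\quad\text{for all }T\subseteq A_k .
\end{equation}
We refer to $k$ as a user, and call it \emph{active} at the slots of $A_k$. A slot is \emph{busy} if at least $\gamma m$ users are active at it.

\emph{Step 2: blocks.} Define
\[
e_k(t,u)=\min_{\alpha\in\F^*}\PP\big(X_k(u)\ne\alpha X_k(t)\big),\qquad d(t,u)=\sum_{k=1}^me_k(t,u).
\]
These are pseudometrics on $[n]$, and $H(X_k(u)|X_k(t))\le\omega(e_k(t,u))$.

Let $t$ be busy and $T=\{u:d(t,u)\le\theta m\}$. We claim that $|T|\le N$. Let $k$ be active at $t$. For $u\in T\setminus A_k$, \eqref{eq:active} gives $\gamma\le H(X_k(t)|X_k(u))\le\omega(e_k(t,u))$. It also gives $\gamma|T\cap A_k|\le\log p+\sum_{u\in T\cap A_k}\omega(e_k(t,u))$. Therefore
\[
\gamma|T|\le\log p+\sum_{u\in T}\omega(e_k(t,u)).
\]
By concavity, $\sum_{k=1}^m\omega(e_k(t,u))\le m\gamma^2/2$ for each $u\in T$. Averaging over the at least $\gamma m$ active users gives $\gamma|T|\le\log p+\gamma|T|/2$, which proves the claim.

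The balls of radii $s_0,\dots,s_\ell$ around a busy slot therefore grow at fewer than $N$ of the $\ell$ steps. So for some $i<\ell$, the balls of radii $s:=s_i$ and $4Ns$ coincide for all but at most $Nn/\ell\le\gamma n$ busy slots. Call the busy slots for which they coincide \emph{regular}. If the balls of radius $s$ around two regular slots meet, each lies in the ball of radius $3s$ around the other slot, so they are equal. Let $\cB$ be the family of these balls, and fix a regular center $t_B$ for each $B\in\cB$.

Put $\nu_{kB}=\nu(X_k,B)$, and let $\alpha_{kB}$ attain this minimum, scaled so that $\alpha_{kB}(t_B)=1$. Say that $X_k$ is \emph{aligned} on $B$ if $X_k(B)=X_k(t_B)\alpha_{kB}$. This has probability $1-\nu_{kB}\ge p^{-N}$. The union bound gives $\nu_{kB}\le\sum_{u\in B}e_k(t_B,u)$. Hence
\begin{equation}\label{eq:gap}
\sum_k\nu_{kB}\le Ns,\qquad\text{while}\qquad\sum_ke_k(t_B,u)>4Ns\quad\text{for all }u\notin B .
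\end{equation}
Let $\beta_B=\prod_k\alpha_{kB}$, extended by zero outside $B$.

Since $Ns\le\gamma m$, (ii) follows from \eqref{eq:gap}. At most $\gamma n$ slots of $\Omega$ are busy, so $\frac1m\sum_k|\Omega\cap A_k|\le2\gamma n$. Together with \eqref{eq:active}, this gives (i). From now on, suppose that (iii) fails.

\emph{Step 3: parity checks.} The \emph{cells} are the blocks of $\cB$ and the single slots of $\Omega$. Below, $Q_\rho$ is a random set of cells, and a set of cells is identified with its union when it indexes a vector. A set $Q$ of cells \emph{checks} $B\in\cB$ if some linear form $\lambda$ on $\F^n$ vanishes on $\Lambda$, depends only on the slots in $Q$ and $B$, and has $\lambda(\beta_B)\ne0$. This property is increasing in $Q$.

If $Q$ does not check $B$, then by duality $\beta_B$ lies in the sum of $\Lambda$ and the space of vectors supported outside $Q$. Let $\cB_0$ be the set of blocks that $Q_{\rho_0}$ checks with probability less than $\zeta/4$. For every $Q$, the dimension spanned modulo $\Lambda$ by $\{\beta_B:B\in\cB_0\}$ is at most the number of slots outside $Q$ plus the number of blocks of $\cB_0$ checked by $Q$. Taking expectations, this dimension is at most $\zeta n/2$. Since (iii) fails, $|\cB\setminus\cB_0|\ge\zeta n/2$. For each $B\in\cB\setminus\cB_0$, Lemma~\ref{lem:junta} gives a set $\cT_B$ of at most $M$ cells with
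\begin{equation}\label{eq:check}
\PP(Q_{\rho_1}\cup\cT_B\text{ checks }B)\ge1-\chi^r/2 .
\end{equation}

\emph{Step 4: live users.} For a set $S$ of cells let $G_{kB}(S)=H(X_k(t_B)|X_k(S))$. Call $k$ \emph{live} at $B$ if it is active at $t_B$ and $\EE\,G_{kB}(Q_\tau)\ge\gamma/2$. Since $G_{kB}\le\log p$, a live user satisfies
\begin{equation}\label{eq:live}
\PP\big(G_{kB}(Q_\tau)\ge\gamma/4\big)\ge\chi .
\end{equation}
Fix $k$, and let $T$ be the set of centers $t_B$ at which $k$ is active but not live. Then
\[
\gamma|T|\le H(X_k(T))\le\tau n\log p+\gamma|T|/2,
\]
where the second inequality follows by first revealing $X_k(Q_\tau)$. So $|T|\le\tau Nn$. Consequently, at most $2\tau Nn/\gamma\le\zeta n/4$ blocks have more than $\gamma m/2$ users that are active but not live. Every center is busy, so at least $\zeta n/4$ blocks satisfy \eqref{eq:check} and have at least $\gamma m/2$ live users. Call these blocks \emph{good}.

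\emph{Step 5: a task for each user.} Fix a good block $B$. By \eqref{eq:gap}, at most $4Ns/\theta\le s_\ell/\theta$ users have $\nu_{kB}>\theta/4$. By the choice of $m_0$, we can choose distinct live users $k_0,k_1,\dots,k_r$ with $\nu_{kB}\le\theta/4$.

There are at most $MN$ slots $u$ in $\cT_B$ outside $B$. For each of them, \eqref{eq:gap} gives $\sum_k(e_k(t_B,u)-\nu_{kB})>3Ns$. So at least $3Ns-1\ge MN+r+1$ users satisfy
\begin{equation}\label{eq:sep}
e_k(t_B,u)-\nu_{kB}\ge1/m .
\end{equation}
Choose one such user $k(u)$ for each $u$, distinct from each other and from $k_0,\dots,k_r$.

Let $k=k(u)$. For $\sigma\in\F^*$, consider the event that $X_k$ is aligned on $B$ and $X_k(u)=\sigma X_k(t_B)$. These events have total probability $1-\nu_{kB}$, and each has probability at most $1-e_k(t_B,u)$. By \eqref{eq:sep}, two of them, with ratios $\sigma\ne\sigma'$, have probability at least $1/(mp)$ each. Fix the most likely values $y$ and $y'$ of $X_k(t_B)$ on these two events, and put $\vartheta_k=\sigma y/(\sigma'y')$. Then $y-\vartheta_ky'=y(1-\sigma/\sigma')\neq0$. Thus, for an independent copy $X_k'$, with probability at least $(mp^2)^{-2}$,
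\begin{equation}\label{eq:kill}
X_k-\vartheta_kX_k'\ \text{ vanishes at $u$ and is a nonzero multiple of $\alpha_{kB}$ on $B$.}
\end{equation}

Put $\vartheta_k=1$ for $k\in\{k_1,\dots,k_r\}$, and $\vartheta_k=0$ for all users not yet given a coefficient. The \emph{type} of $B$ is the list $(k_0,\dots,k_r;\vartheta_1,\dots,\vartheta_m)$. There are at most $m^{r+1}p^m$ types. So some type is shared by a family $\cB'$ of at least $\chi_1n$ good blocks, where $\chi_1=\zeta/(4m^{r+1}p^m)$. Fix that type.

\emph{Step 6: the contradiction.} Let $S_1,\dots,S_r$ be independent copies of $Q_\tau$. Their union $Q$ is distributed as $Q_{\rho_1}$. Given these sets, draw pairs $(X_k,X_k')$ independently over $k$, with both members distributed as $X_k$. For $k=k_i$ with $i\ge1$, let the two words agree on $S_i$ and be conditionally independent given their common restriction. For all other $k$, let them be independent. Define
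\[
\Phi=\prod_{k\ne k_0}(X_k-\vartheta_kX_k'),\qquad D=X_{k_0}\Phi .
\]
The vector $\Phi$ vanishes on $Q$. Expanding the product writes $D$ as a linear combination, with fixed coefficients, of at most $2^m$ vectors that are each distributed as $P$. Hence
\begin{equation}\label{eq:small}
H(D\bmod\Lambda)\le2^m\delta n .
\end{equation}

Call $B\in\cB'$ \emph{exposed} if $Q\cup\cT_B$ checks $B$, the vector $\Phi$ vanishes on the slots of $\cT_B$ outside $B$, and $\Phi(B)$ is a nonzero multiple of $\prod_{k\ne k_0}\alpha_{kB}$. We bound the probability of this from below. By \eqref{eq:check} and \eqref{eq:live}, with probability at least $\chi^r/2$ the set $Q\cup\cT_B$ checks $B$ and $G_{k_iB}(S_i)\ge\gamma/4$ for $i=1,\dots,r$. Condition on such sets. The factors of $\Phi$ are then independent, and are of three kinds.
\begin{itemize}
\item Let $k=k_i$. Conditional independence gives $H(X_k(t_B)|X_k'(t_B))\ge G_{kB}(S_i)\ge\gamma/4>\omega(\theta)$. So the two words differ at $t_B$ with probability more than $\theta$. With probability at least $\theta/2$ they differ there and are both aligned, and then the factor is a nonzero multiple of $\alpha_{kB}$ on $B$.
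\item For $k=k(u)$, the event \eqref{eq:kill} has probability at least $(mp^2)^{-2}$.
\item Every other factor equals $X_k$, and is aligned on $B$ with probability at least $p^{-N}$.
\end{itemize}
If all these events occur, $B$ is exposed. So each $B\in\cB'$ is exposed with probability at least some $\chi_2>0$ that depends only on $p,\gamma,\zeta,m$.

The tuple $\Xi=(S_1,\dots,S_r,\Phi)$ is independent of $X_{k_0}$. It determines the set $E\subseteq A_{k_0}$ of centers of exposed blocks, and we can choose a checking form $\lambda$ for each exposed block $B$ as a function of $\Xi$. Only the slots of $B$ contribute to $\lambda(D)$. If $X_{k_0}$ is aligned on $B$, then
\[
\lambda(D)=\Phi(t_B)\,\lambda(\beta_B)\,X_{k_0}(t_B),
\]
and the first two factors are nonzero. Since $\lambda$ vanishes on $\Lambda$, for each value of $\Xi$ we can recover $X_{k_0}(t_B)$ from $D\bmod\Lambda$ with error probability at most $\theta/4$. By \eqref{eq:active} and Fano's inequality,
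\[
\gamma\,\EE|E|\le H\big(X_{k_0}(E)\,|\,\Xi\big)\le H(D\bmod\Lambda)+\omega(\theta/4)\,\EE|E| .
\]
Thus $H(D\bmod\Lambda)\ge\gamma\chi_1\chi_2n/2$. This contradicts \eqref{eq:small} for $\delta=2^{-m-2}\gamma\chi_1\chi_2$, and proves (iii).\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first show that a summand which adds little entropy is concentrated on few cosets of a subspace.

\begin{lem}\label{lem:sub}
For every $\delta>0$ there is a $\delta'\in(0,\delta]$, depending only on $\delta$ and $p$, with the following property. If $P,Z$ are independent in $\F^n$ and $H(Z+P)-H(Z)\le\delta'n$, then some subspace $\Lambda$ satisfies $H(P\bmod\Lambda)\le\delta n$ and $H(Z+U_\Lambda)-H(Z)\le\delta n$.
\end{lem}
\begin{proof}
Choose a positive integer $\ell\ge2c_p(\log p)/\delta$ and put $\delta'=2^{-\ell-1}\delta$. Let $D_i$ be a sum of $2^i$ independent copies of $P$, independent of $Z$. The entropies $H(D_i)$ are nondecreasing and at most $n\log p$. So $H(D_{i+1})-H(D_i)\le n(\log p)/\ell$ for some $i<\ell$. For $D=D_i$, Lemma~\ref{lem:pfr}(b) gives a subspace with
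\[
[H(D+U_\Lambda)-H(U_\Lambda)]+[H(D+U_\Lambda)-H(D)]\le\delta n/2 .
\]
Both brackets are nonnegative. The first equals $H(D\bmod\Lambda)$, which is at least $H(P\bmod\Lambda)$. Repeated use of Lemma~\ref{lem:pfr}(a) gives
\[
H(Z+U_\Lambda)\le H(Z+D+U_\Lambda)\le H(Z+D)+\delta n/2\le H(Z)+2^\ell\delta'n+\delta n/2 .\qedhere
\]
\end{proof}

\emph{Converse.} Choose $0<\gamma\le1/4$ so that
\[
\omega_{|\cY|}(2\gamma)+\omega_p(\gamma)+4\gamma\log p\le\eta/2 .
\]
Let $N$ be as in Theorem~\ref{thm:sp}, and put $\zeta=\gamma^2/(2N^2\log p)$. Take $m_0$ from that theorem. For $m\ge m_0$ take its $\delta$, decreased if necessary so that $\delta\le\zeta$. Then take $\delta'$ from Lemma~\ref{lem:sub}.

Let $P_j=\prod_kX_{jk}$ and $V=\sum_jP_j$. By independence, $\sum_jI(P_j;V)\le H(V)\le n\log p$. So at most $(\log p)/\delta'$ groups have $I(P_j;V)>\delta'n$. Give these groups the partition into single slots. They contribute at most $(\log p)^2/(\delta'J)$ to $\bar I$, which is at most $\eta/2$ for large $J$.

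Fix any other group, drop the index $j$, and let $\mathbf X=(X_1,\dots,X_m)$. The vector $Z=V-P$ is independent of $\mathbf X$, and
\begin{equation}\label{eq:leak}
I(\mathbf X;V)=I(P;V)=H(Z+P)-H(Z)\le\delta'n .
\end{equation}
Apply Lemma~\ref{lem:sub} and then Theorem~\ref{thm:sp}. Let $\cP_j$ consist of $\cB$ and the single slots of $\Omega$. By (ii), the average defect in the group is at most $\gamma\le\eta$. Choose $t_B\in B$ for each $B\in\cB$, and scale $\beta_B$ so that $\beta_B(t_B)=1$.

We next show that the interference is close to having a fresh uniform component on each block. Let $\Gamma$ be the span of the $\beta_B$, which has dimension $|\cB|$. By Lemma~\ref{lem:pfr}(a) and (iii),
\[
H(Z+U_\Gamma)\le H(Z+U_\Lambda+U_\Gamma)\le H(Z+U_\Lambda)+\zeta n\log p\le H(Z)+2\zeta n\log p .
\]
The left side equals $H(Z\bmod\Gamma)+|\cB|\log p$. Hence $H(Z|Z\bmod\Gamma)\ge|\cB|\log p-2\zeta n\log p$. Write
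\[
V=\Theta+\sum_{B\in\cB}U(B)\beta_B,\qquad U(B)=V(t_B).
\]
Here $\Theta$ and $V\bmod\Gamma$ determine each other. Given $\mathbf X$, the vector $V$ is a translate of $Z$, so $H(U|\Theta,\mathbf X)\ge|\cB|\log p-2\zeta n\log p$. By Lemma~\ref{lem:ham}(b) there is a uniform $U'\in\F^{\cB}$, independent of $(\Theta,\mathbf X)$, such that $V'=\Theta+\sum_BU'(B)\beta_B$ satisfies
\[
\EE\,d_H(V,V')\le Nn\sqrt{2\zeta\log p}=\gamma n .
\]

Let $\alpha_{kB}$ attain $\nu(X_k,B)$, with $\alpha_{kB}(t_B)=1$. Obtain $\tilde X_k$ from $X_k$ by replacing each $X_k(B)$ with $X_k(t_B)\alpha_{kB}$. Let $Y_k'$ be the output of $W$ on the inputs $(\tilde X_k,V')$, coupled to equal $Y_k$ in every slot where these inputs equal $(X_k,V)$. The average over $k$ of $\EE\,d_H(Y_k,Y_k')$ is at most $2\gamma n$. By Lemma~\ref{lem:ham}(a) and concavity, replacing $Y_k$ by $Y_k'$ changes the average of $I(X_k;Y_k)$ by at most $n\,\omega_{|\cY|}(2\gamma)$. Moreover,
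\[
I(X_k;Y_k')\le I(X_k;\Theta)+H(X_k(\Omega))+I\big(X_k;Y_k'\,|\,\Theta,X_k(\Omega)\big).
\]
The first term is at most $\delta'n\le\gamma n$ by \eqref{eq:leak}, and the average of the second is bounded in (i). Given $(\Theta,X_k(\Omega))$, the output $Y_k'(\Omega)$ is independent noise. The outputs $Y_k'(B)$ come from independent channels with inputs $X_k(t_B)$, and each of these channels has the form \eqref{eq:CL}, with offsets $\Theta(B)$. Therefore
\begin{equation}\label{eq:group}
\frac1m\sum_kI(X_k;Y_k)\le\frac1m\sum_k\sum_{B\in\cB}\min\big\{|B|\,C_{|B|},\,H(X_k(t_B))\big\}+n\big(\omega_{|\cY|}(2\gamma)+4\gamma\log p\big).
\end{equation}
Using the first entry of the minimum and averaging over the groups proves (b). With Fano's inequality, this also gives $C_{\rm sum}/K\le C^*+\eta$.

For (c), the blocks of size one contribute at most $nC_1$ to \eqref{eq:group}. In a larger block, choose a slot $u\ne t_B$. Then
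\[
H(X_k(t_B))\le I\big(X_k(t_B);X_k(u)\big)+\omega_p(\nu(X_k,B)).
\]
By (ii) and concavity, the larger blocks contribute at most $\frac nm\sum_k\iota(X_k)+n\,\omega_p(\gamma)$. Averaging over the groups proves (c).

\emph{Achievability.} Fix $L$ and constants $\alpha_l,\beta_l,\kappa_l$ that attain $C^*$, and divide time into blocks of $L$ slots. In slot $l$ of a block, the users act as follows.
\begin{itemize}
\item For $j\le J-2$ and $k<m$, user $(j,k)$ sends $\alpha_lx_{jk}$, where $x_{jk}$ is its current outer code symbol.
\item For $j\le J-2$, user $(j,m)$ sends $\beta_l\alpha_l^{1-m}\xi_j$, where the $\xi_j$ are uniform on $\F^*$ and independent across groups and blocks.
\item The last two groups send fixed symbols whose two products add up to $\kappa_l$. This is possible because every element of $\F$ is a sum of two nonzero elements.
\end{itemize}
The interference is $\beta_lU+\kappa_l$, where $U$ is a sum of $J-2$ independent uniform elements of $\F^*$. The variable $U$ is independent of all outer symbols and is IID across blocks. Its distribution tends to uniform as $J\to\infty$, since its nontrivial Fourier coefficients have modulus $(p-1)^{2-J}$.

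Each of the $(J-2)(m-1)$ users in the first item thus sees a memoryless channel whose capacity per block tends to $LC^*$. Give each of them a good point-to-point outer code. The total error probability, averaged over the $\xi_j$, tends to zero with the blocklength, so the same holds for some fixed choice of these symbols. For large $m$ and $J$ this gives $C_{\rm sum}/K\ge C^*-\eta$, and completes the proof of (a).\hfill$\square$

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
For each input of user 2, the output of receiver 1 takes at most three values. Hence
\begin{equation}\label{eq:three}
I(X_1;Y_1)\le I(X_1;Y_1|X_2)\le\sum_tH\big(Y_1(t)|X_2(t)\big)\le n\log3,
\end{equation}
and likewise for user 2. Conversely, over two slots let user 1 send the probe $a$ and then the carrier $(a,z)$, while user 2 sends the carrier $(b,z')$ and then the probe $b$. Each receiver learns its own label and $\one[a=b]$ in one slot, and subtracts this indicator in the other. It recovers two ternary symbols without error. So the capacity region is $[0,\log3]^2$.

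Now assume $I(X_i;Y_i)\ge n(\log3-\delta)$ for $i=1,2$. Below, $o(1)$ tends to zero as $\delta\to0$, uniformly in $n$ and in the inputs, and $o(n)$ means $n\cdot o(1)$. By symmetry it suffices to treat user 1.

\emph{Step 1: the roles are nearly fixed.} For each user and slot, fix a most likely role. Suppose that $X_2(t)$ has the most likely role of user 1. Given this input, one value of $Y_1(t)$ has probability at least $1/2$, so its entropy is at most $3/2<\log3$. By \eqref{eq:three}, the expected number of slots in which this happens is $o(n)$. The same holds with the users exchanged. In particular, the two most likely roles differ in all but $o(n)$ slots.

So there is a partition $[n]=A\cup B$ such that, outside an expected $o(n)$ slots, user 1 sends probes on $A$ and carriers on $B$, and user 2 does the opposite. Let each user correct its roles to this pattern, keeping its labels and putting $z=0$ in new carriers. The inputs remain independent. By Lemma~\ref{lem:ham}(a), both mutual informations remain $n\log3-o(n)$.

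\emph{Step 2: the interference is predictable.} Let $a,b$ be the label words, and put $g(t)=\one[a(t)=b(t)]$. Receiver 1 sees $a(A)$, $g(A)$ and $z(B)+g(B)$. Given $a(A)$, the word $g(A)$ is independent of $X_1$. Given $a$, the whole word $g$ is independent of $X_1$. Therefore
\[
I(X_1;Y_1)\le H(a(A))+|B|\log3-H\big(g(B)\,|\,a,g(A)\big).
\]
Together with its counterpart for user 2, this gives
\begin{equation}\label{eq:pred}
H\big(g(B)\,|\,a,g(A)\big)=o(n),\qquad H\big(g(A)\,|\,b,g(B)\big)=o(n),
\end{equation}
as well as $H(a(A))=|A|\log3-o(n)$ and $H(b(B))=|B|\log3-o(n)$. By Lemma~\ref{lem:ham}(b), we can couple $a$ with a uniform $x\in\Z_3^A$, and independently couple $b$ with a uniform $\tilde b\in\Z_3^B$, so that $\EE\,d_H(a(A),x)$ and $\EE\,d_H(b(B),\tilde b)$ are $o(n)$. In each entropy below we may replace $a(A)$ by $x$, or $b(B)$ by $\tilde b$, including in the definition of $g$, at a cost of $o(n)$.

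\emph{Step 3: the labels are balanced.} Put $h_0=h(1/3)$. These replacements, \eqref{eq:pred} and concavity give
\begin{align*}
h_0|A|-o(n)&\le H(g(A)|b)\le H(g(B)|b(B))+o(n)\\
&\le\sum_{t\in B}\frac13\sum_{y\in\Z_3}h\big(\PP(a(t)=y)\big)+o(n)\le h_0|B|+o(n).
\end{align*}
The same chain holds with the users exchanged, so $|A|$ and $|B|$ are both $n/2+o(n)$. The chain is therefore tight up to $o(n)$. By strict concavity, the distribution of $a(t)$ is $o(1)$-close to uniform for all but $o(n)$ slots $t\in B$.

\emph{Step 4: the labels on $B$ are stable under noise.} The argument now compares two correlated codewords of the same user. They take the place of the correlated observations that feedback provides in \cite{HSP}. Obtain $x'$ from $x$ as in \eqref{eq:spectrum}. Given $(x,x')$, draw $a$ from $x$ and $a'$ from $x'$ independently, using the same conditional distribution. All of this is independent of $(b,\tilde b)$. Put $g'(t)=\one[a'(t)=b(t)]$. Since $(a',b)$ has the same distribution as $(a,b)$, \eqref{eq:pred} gives
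\begin{equation}\label{eq:twocopy}
H\big(g(B),g'(B)\,|\,a,a'\big)\le H\big(g(A),g'(A)\,|\,a(A),a'(A)\big)+o(n).
\end{equation}
Replacing $b(B)$ by $\tilde b$ shows that the left side is
\[
h_0|B|+(\log3-h_0)\sum_{t\in B}\PP\big(a(t)\ne a'(t)\big)+o(n).
\]
On the right side, replace $(a(A),a'(A))$ by $(x,x')$ and bound the entropy slot by slot. With probability $2/3$ we have $x(u)=x'(u)$. The common value is then uniform, so by concavity the conditional entropy is at most $h_0$. Otherwise it is at most $\log3$. So the right side is at most $h_0|A|+(\log3-h_0)|A|/3+o(n)$. It follows that
\begin{equation}\label{eq:stable}
\sum_{t\in B}\PP\big(a(t)=a'(t)\big)\ge\tfrac23|B|-o(n).
\end{equation}

For $t\in B$, let $f_{ty}(x)=\PP(a(t)=y\,|\,x)$ and $w_{ti}=\sum_y\|f_{ty}^{=i}\|_2^2$. Then $\sum_iw_{ti}\le1$, and Step 3 gives $w_{t0}=1/3+o(1)$ for all but $o(n)$ slots. By \eqref{eq:spectrum},
\[
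\PP\big(a(t)=a'(t)\big)=\sum_i2^{-i}w_{ti}\le\frac{1+w_{t0}}2-\frac{1-w_{t0}-w_{t1}}4 .
\]
Comparison with \eqref{eq:stable} shows that, for all but $o(n)$ slots $t\in B$,
\[
\sum_y\big\|\one[a(t)=y]-f_{ty}^{=0}-f_{ty}^{=1}(x)\big\|_2^2=1-w_{t0}-w_{t1}=o(1).
\]
For all but $o(n)$ slots $t\in B$, Lemma~\ref{lem:fkn} therefore applies to each of the three events $\{a(t)=y\}$. These events are disjoint, so the three approximating events involve the same coordinate of $x$ and distinct values. Thus there are a slot $u(t)\in A$ and a permutation $\sigma_t$ of $\Z_3$ with
\begin{equation}\label{eq:dict}
\PP\big(a(t)\ne\sigma_t(x(u(t)))\big)=o(1).
\end{equation}

\emph{Step 5: disjoint pairs.} Let $A'\subseteq A$ be the set of the slots $u(t)$. By \eqref{eq:dict}, the pair $(b,x(A'))$ determines $g(B)$ up to an expected $o(n)$ errors. With \eqref{eq:pred}, this gives $H(g(A)\,|\,b,x(A'))=o(n)$. Replacing $a(A)$ by $x$ shows that the same entropy is $h_0|A\setminus A'|+o(n)$. Hence $|A'|=n/2+o(n)$.

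For each $u\in A'$, choose one $t$ with $u(t)=u$. These pairs are disjoint. For all but $o(n)$ of them, $a(u)=x(u)$ with probability $1-o(1)$, and then \eqref{eq:dict} gives $I(a(t);a(u))=\log3-o(1)$. This proves the claim about pairs. It also gives $\iota(X_1)\ge\log3-o(1)$ for the original input, which excludes long codes when $\delta$ is small.\hfill$\square$

\end{document}
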